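\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mb{x}}
\newcommand{\y}{\mb{y}}
\newcommand{\z}{\mb{z}}
\newcommand{\s}{\mb{s}}
\newcommand{\n}{\mb{n}}
\newcommand{\e}{\mb{e}}
\newcommand{\h}{\mb{h}}
\newcommand{\va}{\mb{a}}
\newcommand{\vb}{\mb{b}}
\newcommand{\vc}{\mb{c}}
\newcommand{\A}{\mb{A}}
\newcommand{\B}{\mb{B}}
\newcommand{\mC}{\mb{C}}
\newcommand{\W}{\mb{W}}
\newcommand{\g}{\bs{\gamma}}
\newcommand{\Pa}{\bs{\Pi}}
\newcommand{\Pp}{\bs{\Pi}^{\perp}}
\newcommand{\Ib}{\bar{\mb{I}}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Unknown sources cost nothing exactly when the noise is elliptical: parametric and semiparametric efficiency in the signal-plus-noise model}
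\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the signal-plus-noise model $\x=\A\s+\n$, the range of $\A$ is the parameter of interest, while the distribution of the unobserved sources is an \textit{infinite-dimensional nuisance} term. We determine the noises for which this term causes no loss of efficiency. Let the noise density be smooth, positive, vanishing at infinity and of finite Fisher information, and let there be fewer sources than sensors. Then the model is adaptive at every subspace and every source distribution \textit{if and only if the noise is elliptically symmetric}. Under any other noise, efficiency is already lost by not knowing the symbol probabilities of some finite alphabet. The proof rests on a characterization of spherical densities by their likelihood ratios along lines. For spherical noise we prove much more than adaptivity. One explicit estimator attains the parametric bound, with the mixing matrix as the only nuisance, although the density generator is unknown and the sources and noise textures form an unknown stationary ergodic process. In Gaussian noise, the bound is the deterministic Cram\'er-Rao bound with the source power reduced by the noncausal minimum mean squared error. Both results extend to circular complex noise.
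\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} semiparametric model is called \textit{adaptive} when its parameter of interest can be estimated as accurately without knowing the infinite-dimensional nuisance as with it \cite{Stein56,Bickel,BKRW}. Elliptically symmetric distributions are a prominent example. Hallin and Paindaveine \cite{HP,Pain} showed that, once the scale is treated as unknown, an unknown density generator does no further harm to the estimation of location and shape. Fortunati, Delmas and Ollila \cite{FDO} recovered this fact by explicit projections and characterized the parameterizations for which it persists. Their main example is the low-rank scatter matrix $\A(\g)\bs{\Xi}\A(\g)^T+\lambda\mb{I}_m$ of array processing.

In \cite{FDO}, the elliptical law is placed on the observed vector itself, on the grounds that signal and noise are never seen separately, so that models for them may be badly misspecified. However, a communication or radar waveform added to noise is almost never elliptical. In this paper we keep the physical model
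\begin{equation}\label{model}
\x_t=\A(\g)\mb{T}\s_t+\n_t\in\R^m,\qquad t=1,\ldots,N,
\end{equation}
and avoid misspecification by leaving the distributions unspecified. Here $\s_t\in\R^p$ collects $p$ sources, $1\le p<m$, and $\g$ is the parameter of interest. The invertible \textit{mixing matrix} $\mb{T}$ is a finite-dimensional nuisance that plays the role of $\bs{\Xi}$. Three levels of knowledge can be distinguished.
\begin{itemize}
\item[M1] \textit{Parametric modeling}. The laws of the sources and of the noise are known.
\item[M2] \textit{Semiparametric modeling with unknown sources}. The snapshots are independent and identically distributed (iid), the noise density is known, and the source law is arbitrary.
\item[M3] \textit{Semiparametric modeling with unknown processes}. The noise is spherical, with unknown density generator and unknown random scale (\textit{texture}). Sources and textures form an arbitrary stationary ergodic process.
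\end{itemize}
This leads to the question: \textit{for which noises can one leave M1 without losing efficiency, and how far can one then go?}

The answer is a dichotomy. If the noise is not elliptical, the step from M1 to M2 already has a cost (Theorem \ref{th_main}). If it is elliptical, then after whitening one can go all the way to M3 for free, with an explicit estimator (Theorem \ref{th_est}). Ellipticity is usually adopted as a convenient hypothesis under which adaptivity can be proved. Here it is a consequence of adaptivity, although no symmetry, unimodality or moment is assumed of the noise.

The closest earlier work concerns errors-in-variables regression, the case $m=2$, $p=1$ of \eqref{model}. For Gaussian noise and iid sources, Bickel and Ritov \cite{BR} derived the semiparametric bound and an estimator attaining it, and van der Vaart \cite{vdV96} proved the efficiency of maximum likelihood. Srebro and Jaakkola \cite{SJ} formulated subspace estimation semiparametrically and studied consistency under non-Gaussian noise. In array processing, bounds are known for Gaussian or deterministic sources \cite{SN}, for elliptical snapshots \cite{FDO}, and for compound-Gaussian processes \cite{DA}. We know of no earlier necessity result, and of no estimator that is efficient under M3.

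Our estimator combines known ideas: a slowly growing set of moment conditions \cite{Newey}, score matching \cite{Cox,Hyv}, and the two-sided windows of universal denoising \cite{DUDE}. Ergodic averages converge at no guaranteed rate, so we control overfitting by an integration by parts, in the manner of Stein's risk estimate \cite{Stein81}. One step of the necessity proof is Lawton's theorem on radial autocorrelations \cite{Lawton}.

Sect. \ref{s_models} introduces the score vectors and tangent spaces. Sect. \ref{s_char} proves the characterization. Sect. \ref{s_erg} derives the bound under M3 and attains it. Sect. \ref{s_complex} treats complex data and Sect. \ref{s_concl} concludes. The technical proofs are collected in the Appendix.

\textit{Notation}: $\A^{\#}=(\A^T\A)^{-1}\A^T$ is the Moore-Penrose inverse, $\Pa=\A\A^{\#}$, $\Pp=\mb{I}_m-\Pa$, $\A_j=\partial\A/\partial\gamma_j$ and $k=m-p$. Norms are Euclidean or Frobenius, $\|\cdot\|_2$ is the $L_2$ norm of a random variable, and $\partial_{\vb}=\vb^T\nabla$. Integrals without a differential are over $\R^m$. The symbols $\tilde O$ and $\tilde O_P$ hide fixed powers of $\ln N$. A density is \textit{elliptical} if it is a function of $(\x-\bs{\mu})^T\bs{\Sigma}^{-1}(\x-\bs{\mu})$ for some $\bs{\mu}$ and some positive definite $\bs{\Sigma}$.

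\section{Signal-plus-noise models, scores and tangent spaces}\label{s_models}
By a \textit{parameterization} we mean a map satisfying the following assumption.
\begin{itemize}
\item[P)] $\A(\g)\in\R^{m\times p}$ has full column rank and is of class $C^2$ on an open set $\Gamma\subseteq\R^d$. The map $\g\mapsto\Pa(\g)$ is a homeomorphism onto its image, and $\Pp\A_1,\ldots,\Pp\A_d$ are linearly independent.
\end{itemize}
In this section and the next, the snapshots are iid, sources and noise are independent, and the noise density $f$ satisfies:
\begin{itemize}
\item[F)] $f$ is positive, of class $C^m$, and tends to zero at infinity. With $\bs{\psi}=-\nabla\ln f$, the matrix $\mb{J}=E\{\bs{\psi}(\n)\bs{\psi}(\n)^T\}$ is finite.
\end{itemize}
Assumption F holds, for example, for every noise containing an independent nondegenerate Gaussian component. The matrix $\mb{J}$ is positive definite, since a density cannot be constant along a direction.

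A source law $G$ is \textit{admissible} if $\bs{\Xi}=E\{\s\s^T\}$ is finite and positive definite. The true mixing matrix can be absorbed in $G$, so we take it to be $\mb{I}_p$. For a function $u$ on $\R^m$, put
\begin{equation}
u_{\s}=u(\cdot-\A\s),\qquad u_G=\int u_{\s}\,G(d\s).
\end{equation}
The density of $\x$ is $f_G$. Moving $\A$ in the direction $\B\in\R^{m\times p}$ gives the score
\begin{equation}
S_{\B}=-\frac{1}{f_G}\int(\B\s)^T\nabla f_{\s}\,G(d\s)=E\{\bs{\psi}(\n)^T\B\s\,|\,\x\}.
\end{equation}
We need three nuisance tangent spaces.
\begin{enumerate}
\item The tangent space of the mixing matrix is $\mathcal{T}_{\mb{T}}=\{S_{\A\mC}:\mC\in\R^{p\times p}\}$.
\item The tangent space $\mathcal{T}_G$ of the source law is the closed span of the scores of regular sub-models in which only $G$ varies.
\item For a finite alphabet, $G=\sum_iw_i\delta_{\s_i}$ with $w_i>0$, the symbol probabilities have tangent space $\mathcal{T}_w=\mathrm{Span}\{f_{\s_i}/f_G-1\}\subseteq\mathcal{T}_G$.
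\end{enumerate}

Let $\bar S_{\B}$ be the residual of $S_{\B}$ after projection onto $\mathcal{T}_{\mb{T}}$. The efficient Fisher Information Matrix (FIM) in M1 has entries $E\{\bar S_{\A_i}\bar S_{\A_j}\}$, and its inverse is the Cram\'er-Rao bound $\mathrm{CRB}(\g|\mb{T})$. By \cite[Sect. 3.4, Prop. 3]{BKRW} and \cite[Lemma II.2]{FDO}, a further nuisance with tangent space $\mathcal{T}$ leaves this FIM unchanged if and only if all the $\bar S_{\A_j}$ are orthogonal to $\mathcal{T}$. Adaptivity for an unstructured subspace, and hence for all parameterizations at once, therefore reads
\begin{equation}\label{adapt}
\bar S_{\B}\perp\mathcal{T}\qquad\text{for all }\B\in\R^{m\times p}.
\end{equation}

\section{Adaptivity characterizes the elliptical noise distributions}\label{s_char}
\subsection{The characterization}
\begin{theorem}\label{th_main}
Fix $1\le p<m$ and let $f$ satisfy F. The following are equivalent.
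\begin{itemize}
\item[i)] $f$ is elliptical.
\item[ii)] Condition \eqref{adapt} holds with $\mathcal{T}=\mathcal{T}_G$, for every $\A$ of full column rank and every admissible $G$.
\item[iii)] Condition \eqref{adapt} holds with $\mathcal{T}=\mathcal{T}_w$, for every $\A$ of full column rank and every admissible $G$ with finite support.
\item[iv)] For every parameterization there is an estimator $\hat{\g}$, not depending on $G$, such that $\sqrt N(\hat{\g}-\g)\to\mathcal{N}(\mb{0},\mathrm{CRB}(\g|\mb{T}))$ in law, for every $\g$ and every admissible $G$.
\end{itemize}
\end{theorem}

The substance lies in iii)$\Rightarrow$i). Put $\ell=-\ln f$. For a point $\x$ and a unit vector $\va$, define the \textit{profile}
\begin{equation}
\pi_{\x,\va}(t)=\ell(\x+t\va)-\ell(\x),\qquad t\in\R,
\end{equation}
viewed as an element of $C(\R)$ with locally uniform convergence. It records the likelihood ratios along a line. The position of the line and the height of $f$ on it are not recorded. We say that $f$ has \textit{isotropic profiles} if the law of $\pi_{\n,\va}$, where $\n\sim f$, is the same for all unit vectors $\va$. The following lemma is proved in Appendix \ref{a_prof}.

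\begin{lemma}\label{l_prof}
Let $f$ satisfy F with $\mb{J}=\mb{I}_m$. If iii) holds, then $f$ has isotropic profiles. The same is true if iii) holds after $\mathcal{T}_{\mb{T}}$ has been enlarged by the scores $\dot f_G/f_G$, where $\dot f$ ranges over a fixed finite-dimensional space $\mathcal{D}$ of functions with $\int\dot f=0$ and $\int\dot f^2/f<\infty$.
\end{lemma}

\subsection{The geometry of densities with isotropic profiles}
\begin{proposition}\label{p_rigid}
Let $m\ge2$ and let $f$ be a positive $C^m$ density that tends to zero at infinity. If $f$ has isotropic profiles, then it is radial about some point.
\end{proposition}
\begin{IEEEproof}
We show that the tails of a profile reveal either the height $\ell(\x)$ or the position $\va^T\x$. Each of the two forces symmetry.

\textit{Step 1: lines with a common profile.} For a finite set $D\subset\R$, let $P_D(\x,\va)=(\pi_{\x,\va}(t))_{t\in D}$. Call $D$ \textit{free at $\va$} if $P_D(\cdot,\va)$ is a submersion at some point of $\R^m$. The empty set is free by convention.

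By Sard's theorem \cite{Sard}, the critical values of a $C^m$ map from $\R^m$ to $\R^r$, $r\ge1$, form a Lebesgue null set. So, if $D$ is not free at $\va$, the law of $P_D(\n,\va)$ is carried by a null set. If $D$ is free at $\va$ it is not, because $f>0$ and a submersion pulls null sets back to null sets. By isotropy, freeness does not depend on $\va$. Moreover, if $D$ is not free, then $P_D(\x,\va)$ lies in one fixed null set for almost every pair $(\x,\va)$. In that case $P_D$ is nowhere a submersion, even as a function of the pair.

Take a free set $D$ of the largest cardinality, which is at most $m$, and fix any direction $\va_*$. The implicit function theorem gives an open spherical cap $\Omega\ni\va_*$ and a $C^1$ map $X:\Omega\to\R^m$ such that $P_D(X(\va),\va)$ is constant and $P_D$ is a submersion at these points. For $t\notin D$, the set $D\cup\{t\}$ is not free. At these points, the differential of $(\x,\va)\mapsto\pi_{\x,\va}(t)$ is therefore a linear combination of the differentials of the components of $P_D$. It vanishes along the graph of $X$, so the whole profile is constant there:
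\begin{equation}\label{family}
\ell(X(\va)+s\va)=\kappa(\va)+L(s),\qquad\va\in\Omega,\ s\in\R.
\end{equation}
Here $\kappa(\va)=\ell(X(\va))$, and $L$ is continuous and bounded below.

\textit{Step 2: the tails of the other profiles.} Let $\x\in\R^m$ and $\va\in\Omega$. For large $|t|$, the map
\begin{equation*}
\va'\mapsto\frac{\va+(\x-X(\va'))/t}{\|\va+(\x-X(\va'))/t\|}
\end{equation*}
is a contraction of a closed cap in $\Omega$ centered at $\va$. Its fixed point $\va_t=\va+O(1/|t|)$ is continuous in $t$. With $s_t=t\|\va+(\x-X(\va_t))/t\|$, we have $\x+t\va=X(\va_t)+s_t\va_t$. Thus \eqref{family} gives
\begin{equation}\label{tails}
\pi_{\x,\va}(t)=L(s_t)-\eta+O(1/|t|),\qquad s_t=t+\xi+O(1/|t|),
\end{equation}
locally uniformly in $(\x,\va)$, where
\begin{equation}
\xi=\va^T(\x-X(\va)),\qquad\eta=\ell(\x)-\kappa(\va).
\end{equation}

We speak of the \textit{quadratic case} if $\liminf_{s\to+\infty}L(s)/s^2>0$. By \eqref{tails}, this growth condition holds for all the profiles with direction in $\Omega$ or for none. By isotropy, the same case then occurs for every cap.

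\textit{Step 3: what a profile determines.} Suppose that two pairs $(\x,\va)$ and $(\x',\va')$ in $\R^m\times\Omega$ have the same profile, and put $\delta=\xi'-\xi$ and $\epsilon=\eta'-\eta$. Let $\Lambda(\sigma)=\inf_{s\ge\sigma}L(s)$, a nondecreasing function. For large $t_0$, the set $\{s_t:t\ge t_0\}$ is a half-line whose endpoint is continuous in $t_0$ and equals $t_0+\xi+O(1/t_0)$. Taking the infimum of \eqref{tails} over $t\ge t_0$ for both pairs yields
\begin{equation}\label{shift}
\Lambda\big(\sigma+\delta+O(1/\sigma)\big)-\Lambda(\sigma)\to\epsilon\qquad\text{as }\sigma\to+\infty.
\end{equation}
Hence $\delta\epsilon\ge0$. The same argument at $-\infty$, with the nonincreasing function $\inf_{s\le\sigma}L(s)$, gives $\delta\epsilon\le0$. So $\delta\epsilon=0$.

If $\epsilon\neq0$, order the pairs so that $\epsilon>0$. Then $\delta=0$, and \eqref{shift} gives $\Lambda(\sigma+C/\sigma)\ge\Lambda(\sigma)+\epsilon/2$ for some $C>0$ and all large $\sigma$. Each step $\sigma\mapsto\sigma+C/\sigma$ increases $\sigma^2$ by $2C+o(1)$. Thus $\Lambda$ grows at least quadratically, and we are in the quadratic case.

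If $\delta\ne0$, order the pairs so that $\delta>0$. Then $\epsilon=0$, and \eqref{shift} gives $\Lambda(\sigma+\delta/2)-\Lambda(\sigma)\to0$. Thus $\Lambda(\sigma)=o(\sigma)$, and we are not in the quadratic case.

Consequently, on $\R^m\times\Omega$, the profile determines $\xi$ in the quadratic case and $\eta$ in the other case. The function so defined has a $\sigma$-compact graph and is therefore Borel.

\textit{Step 4: the quadratic case.} Formula \eqref{tails} with $\x=\mb{0}$ and the compactness of the sphere give $f(\x)\le Ce^{-c\|\x\|^2}$ for some $c,C>0$. So $\n$ has a mean $\bs{\mu}$. By Step 3 and isotropy, the law of $\va^T(\n-X(\va))$ is constant on each cap. After centering, the law of $\va^T(\n-\bs{\mu})$ is locally constant in $\va$, hence constant on the connected sphere. The characteristic function of $\n-\bs{\mu}$ is then radial, and $f$ is radial about $\bs{\mu}$.

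\textit{Step 5: the other case.} Now the joint law of $(\ell(\n)-\kappa(\va),\pi_{\n,\va})$ is constant on each cap. The law of $\ell(\n)$ does not involve $\va$, so $\kappa$ is constant on the cap. Therefore, for each $t$, the law of $(f(\n),f(\n+t\va))$ is the same for all $\va$. For $0<c<\max f$, the function $u=(f-c)_+$ has compact support, and its autocorrelation
\begin{equation*}
\int u(\x)u(\x+t\va)\,d\x=E\{u(\n)u(\n+t\va)/f(\n)\}
\end{equation*}
is radial.

Such a function is radial about its barycenter. This is Lawton's theorem \cite{Lawton}, and we include a short proof. Put the barycenter at the origin and let $U_{\va}(\zeta)=\int u(\x)e^{\zeta\va^T\x}d\x$, an entire function of exponential type. The product $U_{\va}(\zeta)U_{\va}(-\zeta)$ does not depend on $\va$, so all zeros lie in one discrete set. By the argument principle their multiplicities are continuous in $\va$, hence constant. Hadamard's factorization gives $U_{\va}=e^{\alpha+\beta\zeta}U_{\va'}$. Since $U_{\va}(0)=\int u$ and $U_{\va}'(0)=0$ for all $\va$, the exponential factor is $1$. So the Fourier transform of $u$ is radial.

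For $c'<c$, the function $(f-c)_+$ is a function of $(f-c')_+$, so the two have the same center. Letting $c\to0$ completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th_main}}
\begin{IEEEproof}
All four statements are preserved by a known invertible affine transformation of the data. We may therefore take $\mb{J}=\mb{I}_m$, and iii)$\Rightarrow$i) follows from Lemma \ref{l_prof} and Proposition \ref{p_rigid}.

Assume i), with $f$ radial about the origin. Every $f_G$ is invariant under the reflection $\x\mapsto\Pa\x-\Pp\x$, so the elements of $\mathcal{T}_{\mb{T}}$ and $\mathcal{T}_G$ are even under it. In $S_{\B}=S_{\Pa\B}+S_{\Pp\B}$, the first term lies in $\mathcal{T}_{\mb{T}}$ and the second is odd. Hence $\bar S_{\B}=S_{\Pp\B}\perp\mathcal{T}_G$. This proves ii), which contains iii). The scores $S_{\Pp\A_j}$ coincide with those in \eqref{info} below, so iv) is the iid case of Theorem \ref{th_est}.

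It remains to show iv)$\Rightarrow$iii). Suppose that iii) fails at $(\A,G)$. Parameterize the nearby subspaces by $\A(\g)=\A+\mb{U}\bs{\Gamma}$, where the columns of $\mb{U}$ are a basis of the range of $\Pp$ and $\g=\mathrm{vec}(\bs{\Gamma})$. Consider the finite mixture model with parameters $(\g,\mb{T},w)$. The integrands of its FIM are locally dominated by sums of translates of $f+\|\nabla f\|^2/f$. The FIM is therefore continuous, and the model is differentiable in quadratic mean \cite[Lemma 7.6]{vdV}.

This FIM is nonsingular. Indeed, if the score in a direction $(\B,\dot w)$ vanishes, a Fourier transform gives
\begin{equation*}
\sum\nolimits_i(\dot w_i+\mathrm{i}\,w_i\bs{\omega}^T\B\s_i)\,e^{\mathrm{i}\bs{\omega}^T\A\s_i}=0
\end{equation*}
for $\bs{\omega}$ near the origin. The frequencies $\A\s_i$ are distinct and the $\s_i$ span $\R^p$, so $\dot w=0$ and $\B=\mb{0}$.

Since iii) fails, the bound for $\g$ with $w$ unknown has a strictly larger trace than $\mathrm{CRB}(\g|\mb{T})$. By continuity, this holds on an open set of parameters. The almost-everywhere convolution theorem \cite[Theo. 8.9]{vdV} says that, if an estimator in such a model has a limit law at every parameter, then at almost every parameter this law is the Gaussian law of the bound convolved with another law. This rules out iv).
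\end{IEEEproof}

\textbf{Remark 1}: In \cite{HP,FDO}, adaptivity is obtained by declaring a finite-dimensional parameter unknown. The second part of Lemma \ref{l_prof} shows that this device cannot help a non-elliptical noise. Whatever finite set of regular noise parameters is added to the nuisance of M1 (level, center, scatter, tail indices), the unknown source law still causes a further loss at some $(\A,G)$.

\begin{corollary}
If $f$ satisfies F and the noises at the $m$ sensors are independent, then ii)--iv) hold if and only if the noise is Gaussian.
\end{corollary}
\begin{IEEEproof}
A Gaussian noise is elliptical. Conversely, if $\n$ is elliptical, then $\bs{\Sigma}^{1/2}\mb{O}\bs{\Sigma}^{-1/2}(\n-\bs{\mu})$ has the law of $\n-\bs{\mu}$ for every orthogonal $\mb{O}$. For each $j$, we can choose $\mb{O}$ so that two of its independent components involve $n_j$. The Darmois-Skitovich theorem \cite[Theo. 3.1.1]{KLR} then shows that $n_j$ is Gaussian.
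\end{IEEEproof}

\section{Information bound and efficient estimation for stationary sources}\label{s_erg}
\subsection{Some preliminaries}
We turn to M3. Assumption F is dropped and replaced by the following.
\begin{itemize}
\item[S1)] $\n_t=\tau_t\bs{\varepsilon}_t$ with $\tau_t>0$. The $\bs{\varepsilon}_t$ are iid and independent of the process $(\s_t,\tau_t)$. Their density $g(\|\bs{\varepsilon}\|^2)$ is of class $C^1$ on $\R^m$ and has finite Fisher information.
\item[S2)] $(\s_t,\tau_t)_{t\in\mathbb{Z}}$ is stationary and ergodic, $E\{\|\s_0\|^2/\tau_0^2\}<\infty$, and $\s_0$ is not confined to a proper linear subspace.
\end{itemize}
The sources may be discrete, mutually dependent and dependent on the textures. No mixing condition and no noise moment is required. The snapshots are ergodic, because the product of an ergodic process with an iid process is ergodic.

Split each snapshot into
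\begin{equation}
\y_t=\A^{\#}\x_t,\qquad\e_t=\Pp\x_t,\qquad q_t=\|\e_t\|^2.
\end{equation}
Unless stated otherwise, everything is evaluated at the true $\g_0$. Let $\mathcal{Y}$ be the $\sigma$-algebra generated by $(\y_t,q_t)_{t\in\mathbb{Z}}$. The directions $\e_t/\sqrt{q_t}$ are iid, uniform on the unit sphere of the noise subspace, and independent of $\mathcal{Y}$, the sources and the textures taken together. In particular, the $\e_t$ are conditionally independent given $\mathcal{Y}$, with
\begin{equation}\label{cond}
E\{\e_t|\mathcal{Y}\}=\mb{0},\qquad E\{\e_t\e_t^T|\mathcal{Y}\}=k^{-1}q_t\Pp.
\end{equation}

Let $\varphi=-2g'/g$ and $\varphi_t=\tau_t^{-2}\varphi(\|\bs{\varepsilon}_t\|^2)$, so that the location score of $\n_t$ given $\tau_t$ is $\varphi_t\n_t$. By S1 and S2, $\varphi_t\|\n_t\|\s_t$ is square integrable, and hence so is $\sqrt{q_t}\varphi_t\s_t$. We can thus define the \textit{smoothed source} and its power,
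\begin{equation}\label{defH}
\z_t=E\{\varphi_t\s_t|\mathcal{Y}\},\qquad\mb{H}=k^{-1}E\{q_0\z_0\z_0^T\}.
\end{equation}
Conditioning on all the snapshots gives the same $\z_t$. The efficient score vector and its FIM will turn out to be
\begin{equation}\label{info}
[\bar{\mb{t}}_t]_j=\e_t^T\A_j\z_t,\qquad[\Ib]_{ij}=E\{[\bar{\mb{t}}_0]_i[\bar{\mb{t}}_0]_j\}=\tr(\A_i^T\Pp\A_j\mb{H}).
\end{equation}
The $\bar{\mb{t}}_t$ are stationary ergodic martingale differences for the filtration generated by $\mathcal{Y}$ and $(\e_u)_{u\le t}$. By the central limit theorem for such sequences \cite{Bill},
\begin{equation}\label{clt}
\bs{\Delta}_N=N^{-1/2}\sum\nolimits_{t=1}^N\bar{\mb{t}}_t\to\mathcal{N}(\mb{0},\Ib)\quad\text{in law}.
\end{equation}

Although $\z_t$ is defined through hidden variables, it can be learned from the snapshots alone. Call \textit{test function at time $t$} a bounded measurable function of finitely many snapshots that is $C^1$ in $\x_t$, has bounded gradient $\nabla_t$ in $\x_t$, and vanishes for large $\|\x_t\|$. For a $C^1$ function $h$ of the variables $(\y_u,q_u)$, put
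\begin{equation}\label{defL}
\mathcal{L}_th=\Big(h+\frac{2q_t}{k}\frac{\partial h}{\partial q_t}\Big)\y_t-\frac{q_t}{k}(\A^T\A)^{-1}\nabla_{\y_t}h\in\R^p.
\end{equation}

\begin{lemma}\label{l_stein}
Let $F$ be a test function at time $t$. For every skew-symmetric $\W$,
\begin{equation}\label{ibp}
E\{(\W\x_t)^T\nabla_tF\}=E\{F\varphi_t\n_t^T\W\A\s_t\}.
\end{equation}
If $\B=\Pp\B$ and $\W=\W_{\B}\triangleq\B\A^{\#}-(\B\A^{\#})^T$, the right-hand side equals $E\{F\e_t^T\B\z_t\}$. For every test function $h$ as in \eqref{defL},
\begin{equation}\label{stein}
k^{-1}E\{q_th\z_t\}=E\{\mathcal{L}_th\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Condition on the sources, the textures and the other snapshots, and integrate by parts in $\x_t$. The field $\W\x$ has zero divergence and $\n_t^T\W\n_t=0$, which gives \eqref{ibp}. Next, $\n_t^T\W_{\B}\A=\e_t^T\B$, and we condition on the snapshots.

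Finally, apply this identity to the components of $\e_th$. Along the field $\W_{\B}\x_t$, the variables $\e_t$, $q_t$ and $\y_t$ have derivatives $\B\y_t$, $2\e_t^T\B\y_t$ and $-(\A^T\A)^{-1}\B^T\e_t$. By \eqref{cond}, the identity becomes $\B E\{\mathcal{L}_th\}=k^{-1}\B E\{q_th\z_t\}$. Varying $\B$ gives \eqref{stein}.
\end{IEEEproof}

As preliminary estimator we use a smooth variant of the spatial sign covariance method of \cite{VOK}. Let $\hat{\Pa}$ be the projector onto the $p$ leading eigenvectors of
\begin{equation}
\hat{\mb{R}}=N^{-1}\sum\nolimits_{t=1}^N\x_t\x_t^T/(1+\|\x_t\|^2),
\end{equation}
and let $\g^\star$ minimize $\|\Pa(\g)-\hat{\Pa}\|$ up to $1/N$. The next lemma is proved in Appendix \ref{a_pilot}.

\begin{lemma}\label{l_pilot}
Under P, S1 and S2, $\g^\star-\g_0=O_P(N^{-1/2})$, and $\mb{H}$ and $\Ib$ are positive definite.
\end{lemma}

We also fix a \textit{dictionary} $h_1,h_2,\ldots$, once and for all. For every $r\ge0$ and $j\ge1$, it contains all the monomials in the window $\mb{v}=(\y_u,q_u)_{|u|\le r}$, multiplied by $\chi(\|\mb{v}\|/j)$. Here $\chi$ is smooth, has compact support and equals $1$ on $[0,1]$. The span of the dictionary is dense in the space of $\mathcal{Y}$-measurable $h$ with finite norm $E\{q_0h^2\}^{1/2}$. To see this, restrict $h$ to bounded $q_0$, approximate it by a continuous compactly supported function of a finite window, and apply the Weierstrass theorem.

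\subsection{The parametric information bound}
Near $\g_0$, let $\mb{O}(\g)$ be the orthogonal polar factor of $\Pa(\g)\Pa+\Pp(\g)\Pp$. It maps the range of $\A$ onto that of $\A(\g)$, so $\mb{O}(\g)\A=\A(\g)\mb{T}(\g)$ for an invertible $\mb{T}(\g)$. Also, $\mb{O}(\g_0)=\mb{I}_m$ and $\partial_j\mb{O}(\g_0)=\W_{\Pp\A_j}$. Let $P_{\g}^N$ be the law of \eqref{model} with $\mb{T}=\mb{T}(\g)$. This is a sub-model of M1, since the laws of sources, textures and noise are held fixed. The following is proved in Appendix \ref{a_lan}.

\begin{proposition}\label{p_lan}
Under P, S1 and S2, for every $\bs{\delta}\in\R^d$ and under $P_{\g_0}^N$,
\begin{equation}
\ln\frac{dP^N_{\g_0+\bs{\delta}/\sqrt N}}{dP^N_{\g_0}}=\bs{\delta}^T\bs{\Delta}_N-\frac12\bs{\delta}^T\Ib\bs{\delta}+o_P(1).
\end{equation}
\end{proposition}

With \eqref{clt}, this is local asymptotic normality. By the H\'ajek-Le Cam theorem \cite[Ch. 6]{LY}, the local asymptotic minimax risk of any estimator, for any bowl-shaped loss, is at least that of $\mathcal{N}(\mb{0},\Ib^{-1})$. This includes estimators that know $g$ and the entire law of $(\s_t,\tau_t)_{t\in\mathbb{Z}}$.

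\subsection{One estimator for all sources, textures and density generators}
Let $K$ be the largest integer not exceeding $\ln N$ such that $h_1,\ldots,h_K$ have window radius, support radius and $C^2$ norm at most $\ln N$. Then $K\to\infty$. Let $\h_t\in\R^K$ collect these functions, evaluated on the window centered at $t$, and let $\mathcal{L}_t\h_t$ be the $K\times p$ matrix with rows $(\mathcal{L}_t[\h_t]_l)^T$. Write $\langle\cdot\rangle$ for the average over $\ln N<t\le N-\ln N$. At any trial value $\g$, compute
\begin{gather}
\mb{V}=\langle k^{-1}q_t\h_t\h_t^T\rangle+\mb{I}_K/\ln N,\qquad\mb{M}=\langle\mathcal{L}_t\h_t\rangle,\qquad\hat{\mC}=\mb{V}^{-1}\mb{M},\qquad\hat{\z}_t=\hat{\mC}^T\h_t,\\
\hat{\mb{H}}=\mb{M}^T\hat{\mC},\qquad[\hat{\mb{I}}]_{ij}=\tr(\A_i^T\Pp\A_j\hat{\mb{H}}),\qquad[\mb{d}]_j=\langle\e_t^T\A_j\hat{\z}_t\rangle.
\end{gather}
The estimator is the one-step correction
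\begin{equation}\label{est}
\hat{\g}=\g^\star+\hat{\mb{I}}(\g^\star)^{-1}\mb{d}(\g^\star),
\end{equation}
with $\hat{\g}=\g^\star$ if the inverse does not exist.

\begin{theorem}\label{th_est}
For every $\g_0$ and every law satisfying S1 and S2, $\hat{\mb{I}}(\g^\star)\to\Ib$ in probability and
\begin{equation}
\sqrt N(\hat{\g}-\g_0)=\Ib^{-1}\bs{\Delta}_N+o_P(1)\to\mathcal{N}(\mb{0},\Ib^{-1})\quad\text{in law}.
\end{equation}
For $\g_N=\g_0+\bs{\delta}/\sqrt N$, the error $\sqrt N(\hat{\g}-\g_N)$ has the same limit under $P^N_{\g_N}$.
\end{theorem}
\begin{IEEEproof}
\textit{Step 1: learning the smoothed source.} We first work at $\g_0$. For a possibly random $K\times p$ matrix $\mC$, put
\begin{equation*}
\rho(\mC)=E\big\{\langle k^{-1}q_t\|\mC^T\h_t-\z_t\|^2\rangle+\|\mC\|^2/\ln N\big\},\qquad Q(\mC)=\tr(\mC^T\mb{V}\mC-2\mC^T\mb{M}).
\end{equation*}
If $\mC$ is deterministic, \eqref{stein} gives $\rho(\mC)=E\{Q(\mC)\}+\tr\mb{H}$.

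The same identity holds approximately for $\hat{\mC}$. Each pair $(\y_t,q_t)$ enters at most $2\ln N+1$ terms of $\mb{V}$ and $\mb{M}$, and $\mb{V}\ge\mb{I}_K/\ln N$. So, uniformly in the data, $\hat{\mC}=\tilde O(1)$ and its gradient in $(\y_t,q_t)$ is $\tilde O(1/N)$. Each product $[\hat{\mC}]_{lj}[\h_t]_l$ is thus a test function at time $t$, and
\begin{equation*}
\mathcal{L}_t\big([\hat{\mC}]_{lj}[\h_t]_l\big)=[\hat{\mC}]_{lj}\,\mathcal{L}_t[\h_t]_l+\tilde O(1/N).
\end{equation*}
Applying \eqref{stein} to these products gives $\rho(\hat{\mC})=E\{Q(\hat{\mC})\}+\tr\mb{H}+\tilde O(1/N)$. Since $\hat{\mC}$ minimizes $Q$ for every sample, stationarity yields
\begin{equation}\label{oracle}
\rho(\hat{\mC})\le\inf_{\mC\in\R^{K\times p}}\Big[k^{-1}E\{q_0\|\mC^T\h_0-\z_0\|^2\}+\frac{\|\mC\|^2}{\ln N}\Big]+\tilde O(1/N).
\end{equation}
The right-hand side tends to zero, because the span of the dictionary is dense.

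Now $\hat{\mb{H}}=\hat{\mC}^T\mb{V}\hat{\mC}=\langle k^{-1}q_t\hat{\z}_t\hat{\z}_t^T\rangle+\hat{\mC}^T\hat{\mC}/\ln N$. By \eqref{oracle}, the Cauchy-Schwarz inequality and the ergodic theorem, $\hat{\mb{H}}\to\mb{H}$ in $L_1$. Since $\hat{\z}_t-\z_t$ is $\mathcal{Y}$-measurable, the variables $\e_t^T\A_j(\hat{\z}_t-\z_t)$ are orthogonal by \eqref{cond}. Their average has second moment $O(\rho(\hat{\mC})/N)$. Hence
\begin{equation}\label{attrue}
\hat{\mb{I}}(\g_0)=\Ib+o_P(1),\qquad\sqrt N\,\mb{d}(\g_0)=\bs{\Delta}_N+o_P(1).
\end{equation}

\textit{Step 2: inserting the preliminary estimator.} Let $\mb{G}(\g)=\langle\e_t\h_t^T\rangle$, so that $[\mb{d}]_i=\tr(\A_i^T\mb{G}\hat{\mC})$. The dictionary functions have compact support. So, near $\g_0$ and uniformly in the data, the first derivatives in $\g$ of $\hat{\mC}$ and $\hat{\mb{I}}$, and the first two of $\mb{G}$, are $\tilde O(1)$. Differentiating $\Pp$ and $\A^{\#}$ gives
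\begin{gather*}
\partial_j\e_t=-\Pp\A_j\y_t-\A^{\#T}\A_j^T\e_t,\qquad\partial_jq_t=-2\e_t^T\A_j\y_t,\\
\partial_j\y_t=-\A^{\#}\A_j\y_t+(\A^T\A)^{-1}\A_j^T\e_t.
\end{gather*}
In $\partial_j(\e_t\h_t^T)$, the terms coming from times $u\ne t$ are linear in $\e_t$ and have zero conditional mean. For the others, \eqref{cond} and \eqref{defL} give, at $\g_0$,
\begin{equation*}
E\{\partial_j\mb{G}|\mathcal{Y}\}=-\Pp\A_j\mb{M}^T,\qquad E\{\mb{G}|\mathcal{Y}\}=\mb{0}.
\end{equation*}
Summands with disjoint windows are conditionally independent. So $\mb{G}$ and $\partial_j\mb{G}$ differ from these conditional means by $\tilde O_P(N^{-1/2})$. Lemma \ref{l_pilot} and Taylor's formula then give
\begin{equation*}
\mb{G}(\g^\star)=\mb{G}(\g_0)-\sum\nolimits_j[\g^\star-\g_0]_j\Pp\A_j\mb{M}^T+\tilde O_P(1/N)=\tilde O_P(N^{-1/2}).
\end{equation*}
The matrices $\A_i$, $\hat{\mC}$ and $\hat{\mb{I}}$ change by $\tilde O_P(N^{-1/2})$ between $\g_0$ and $\g^\star$. Therefore
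\begin{equation*}
\mb{d}(\g^\star)=\mb{d}(\g_0)-\hat{\mb{I}}(\g_0)(\g^\star-\g_0)+\tilde O_P(1/N).
\end{equation*}
Substituting this and \eqref{attrue} in \eqref{est} proves the expansion. The last claim follows from Proposition \ref{p_lan} and Le Cam's third lemma \cite[Ex. 6.7]{vdV}.
\end{IEEEproof}

In words, once the mixing matrix is unknown, prior knowledge of the alphabet, the modulation, the spectrum or the memory of the sources has no asymptotic value. The estimator extracts all of its benefit from the data.

\textbf{Remark 2}: Apart from Lemma \ref{l_pilot}, the expansion of $\hat{\g}$ used only ergodicity, the conditional law of the $\e_t$, and \eqref{stein}. These also hold in the iid elliptical low-rank model of \cite{FDO}, with $\bs{\Sigma}=\A\bs{\Xi}\A^T+\lambda\mb{I}_m$. There the integration by parts gives $\z=\lambda^{-1}\varphi(\mathcal{Q})\bs{\Xi}\A^T\bs{\Sigma}^{-1}\x$, where $\mathcal{Q}=\x^T\bs{\Sigma}^{-1}\x$. Hence $\mb{H}=\alpha\lambda^{-1}\bs{\Xi}\A^T\bs{\Sigma}^{-1}\A\bs{\Xi}$, with $\alpha=E\{\mathcal{Q}^2\varphi^2(\mathcal{Q})\}/(m(m+2))$. Started from any $\sqrt N$-consistent estimator, \eqref{est} therefore attains the bound of that model as well.

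\subsection{A chain of bounds in Gaussian noise}
\begin{corollary}
Let the noise be iid $\mathcal{N}(\mb{0},\lambda\mb{I}_m)$, independent of sources satisfying S2. Let $\mb{E}$ be the mean squared error matrix of $E\{\s_0|(\x_t)_{t\in\mathbb{Z}}\}$. Then
\begin{equation}\label{chain}
\bs{\Xi}\A^T(\A\bs{\Xi}\A^T+\lambda\mb{I}_m)^{-1}\A\bs{\Xi}\ \le\ \lambda\mb{H}=\bs{\Xi}-\mb{E}\ \le\ \bs{\Xi}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Here $\varphi_t=1/\lambda$, and the $q_t$ have mean $k\lambda$ and are independent of the process $(\s_t,\y_t)$. So \eqref{defH} gives the equality. The first inequality compares $\mb{E}$ with the error of the best linear estimator based on $\x_0$.
\end{IEEEproof}

Inserted in \eqref{info}, the two ends of \eqref{chain} give the stochastic and the deterministic CRB of \cite{SN}. For a fixed array, the latter is not attained by deterministic maximum likelihood \cite{SN}. Our estimator attains it whenever $\mb{E}=\mb{0}$. This is the case for periodic waveforms with a uniformly random time origin. More generally, it is the case for every source of zero entropy, since an integrable process of zero entropy can be recovered exactly from its sum with independent integrable iid noise \cite[Part I]{Furst}.

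\section{Applications to circular complex noise}\label{s_complex}
Let now $\x_t\in\mathbb{C}^m$ and $\s_t\in\mathbb{C}^p$, with $\A$ and $\mb{T}$ complex and $\g$ real. The sources need not be circular.

Sect. \ref{s_erg} applies in $\R^{2m}$ with $2p$ real sources. The matrix $\mb{O}(\g)$ commutes with multiplication by $\mathrm{i}$, so the sub-model of Proposition \ref{p_lan} uses only complex mixing matrices. Define $\z_t$ with $\varphi=-g'/g$, and put $\mb{H}=k^{-1}E\{q_0\z_0\z_0^H\}$. Then \eqref{info} becomes $[\Ib]_{ij}=2\,\mathrm{Re}\tr(\A_i^H\Pp\A_j\mb{H})$. For direction finding with one angle per source, let $\mb{D}$ collect the derivatives of the steering vectors. The attained FIM is
\begin{equation}
\Ib=2\,\mathrm{Re}\big\{(\mb{D}^H\Pp\mb{D})\odot\mb{H}^T\big\},
\end{equation}
where $\odot$ is the entrywise product.

\begin{proposition}
Let $f$ satisfy F on $\R^{2m}$ and be circular, that is, $f(e^{\mathrm{i}\theta}\x)=f(\x)$. Then Theorem \ref{th_main} holds for the complex model, with i) meaning that $f$ is a circular complex elliptical density.
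\end{proposition}
\begin{IEEEproof}
Only iii)$\Rightarrow$i) needs a change. By circularity, $\mb{J}$ commutes with multiplication by $\mathrm{i}$, so the normalization $\mb{J}=\mb{I}_{2m}$ is complex linear. With complex matrices, Appendix \ref{a_prof} shows that the profile law is constant along the circles $\va\cos\theta+\vb\sin\theta$ with $\vb^H\va=0$. These reach every unit vector up to a phase, and a phase does not affect the profile law. Proposition \ref{p_rigid} now applies in $\R^{2m}$, and circularity places the center at the origin.
\end{IEEEproof}

\section{Conclusion}\label{s_concl}
Among the noise densities satisfying F, the elliptical ones are exactly those for which a signal subspace can always be estimated as well without the source law as with it. For spherical noise, the freedom extends to the density generator and to the whole stationary law of sources and textures, and a single estimator realizes it.

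The results have limits. The necessity statement concerns all subspaces and all alphabets, so a particular array manifold or a restricted class of sources may be adaptive under weaker conditions. Theorem \ref{th_est} needs noise directions that are independent in time, and its convergence is pointwise in the unknown laws. The logarithmic dictionary was chosen for the proof, and we make no claim about finite-sample performance. The size of the loss under a given non-elliptical noise remains to be determined.

\appendix[Technical proofs]

\subsection{Proof of Lemma \ref{l_prof}}\label{a_prof}
The first claim is the case $\mathcal{D}=\{0\}$ of the second.

\textit{Step 1: distant clusters.} Far from the origin, a small tilt of the subspace acts as a translation. To exploit this, fix $\A$, a vector $\vb$ with $\A^T\vb=\mb{0}$, and a finitely supported positive measure $G=\sum_iw_i\delta_{\s_i}$, which need not be admissible. We claim that
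\begin{equation}\label{transl}
\int f_{\s_j}\,\partial_{\vb}f_G/f_G=0\qquad\text{for every }j.
\end{equation}

With $\vc_1,\ldots,\vc_p$ the canonical basis of $\R^p$, consider
\begin{equation*}
G'=\sum\nolimits_{l=1}^p(\delta_{R\vc_l}+\delta_{-R\vc_l})+\epsilon\sum\nolimits_iw_i\delta_{\s_i+2R\vc_1}.
\end{equation*}
Up to an irrelevant normalization, this is an admissible law made of $2p+1$ clusters. Moving $\A$ in the direction $\B/R$ and $f$ in the direction $\dot f$ changes $f_{G'}$ at the rate
\begin{equation*}
D_{\B,\dot f}=\int\big(\dot f_{\s}-R^{-1}(\B\s)^T\nabla f_{\s}\big)G'(d\s).
\end{equation*}
The efficient score for the direction $\vb\vc_1^T/R$ is $D_{\B,\dot f}/f_{G'}$, evaluated at a minimizer of $\int D_{\B,\dot f}^2/f_{G'}$ over the affine space $\{(\vb\vc_1^T+\A\mC,\dot f):\mC\in\R^{p\times p},\dot f\in\mathcal{D}\}$. As $\int D_{\B,\dot f}=0$, the hypothesis says that, at this minimizer,
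\begin{equation}\label{orth}
\int D_{\B,\dot f}\,f_{\s_j+2R\vc_1}/f_{G'}=0.
\end{equation}

Let $R\to\infty$. Take an atom $\s$ of $G'$, and let $u$ be $f$, a partial derivative of $f$, or an element of $\mathcal{D}$. Translate $u_{\s}/\sqrt{f_{G'}}$ back by the center of its cluster. The other clusters then disappear pointwise from the denominator, since $f$ vanishes at infinity. The convergence also holds in $L_2(d\x)$, because the function is dominated by a fixed multiple of a fixed translate of $|u|/\sqrt f$. Inner products between different clusters tend to zero, since their centers move apart.

Using $\mb{J}=\mb{I}_m$, the quadratic form $\int D_{\B,\dot f}^2/f_{G'}$ therefore converges to
\begin{equation*}
2\|\B\|^2+2p\int\dot f^2/f+\epsilon\int\big(\dot f_G-2(\B\vc_1)^T\nabla f_G\big)^2/f_G.
\end{equation*}
The cross terms of the atoms $\pm R\vc_l$ have canceled. The limit is positive definite, so the minimizers converge to its minimizer $(\B_\epsilon,\dot f_\epsilon)$. Equation \eqref{orth} becomes
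\begin{equation*}
\int\big((\dot f_\epsilon)_G-2(\B_\epsilon\vc_1)^T\nabla f_G\big)f_{\s_j}/f_G=0.
\end{equation*}
As $\epsilon\to0$, the minimizer tends to $(\vb\vc_1^T,0)$, because $\A^T\vb=\mb{0}$. This proves \eqref{transl}.

\textit{Step 2: separating the atoms.} Let $v=\ln(f_G/(w_jf_{\s_j}))$. Since $0\le v\le(f_G/(w_jf_{\s_j}))^{1/2}$, the Cauchy-Schwarz inequality shows that $vf_{\s_j}$ and $v\,\partial_{\vb}f_{\s_j}$ are integrable. So is $f_{\s_j}\partial_{\vb}v$, and its integral is zero by \eqref{transl}. Integration by parts gives $\int v\,\partial_{\vb}f_{\s_j}=0$, for all positive weights. We may differentiate in $w_i$, because $f_{\s_i}/f_G\le1/w_i$ and $\nabla f$ is integrable. Thus
\begin{equation}\label{pair}
\int f_{\s_i}\,\partial_{\vb}f_{\s_j}/f_G=0,\qquad i\ne j.
\end{equation}

\textit{Step 3: rotating the line.} Fix distinct nonzero numbers $t_1,\ldots,t_r$ and positive weights. Put
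\begin{equation*}
Z_{\va}=\sum\nolimits_jw_jf(\n+t_j\va)/f(\n),\qquad\Phi(\va)=E\{\ln(1+Z_{\va})\}\le\sum\nolimits_jw_j.
\end{equation*}
Let $\va$ move on a great circle, with velocity $\vb\perp\va$. The integrand of $\Phi$ has derivative
\begin{equation*}
\sum\nolimits_jw_jt_j\,\frac{f(\x)\,\partial_{\vb}f(\x+t_j\va)}{f(\x)+\sum_iw_if(\x+t_i\va)},
\end{equation*}
whose $L_1$ norm is bounded along the circle. Since $1\le p<m$, there is an $\A$ whose range contains $\va$ and is orthogonal to $\vb$. So the derivative integrates to zero by \eqref{pair}. By Fubini's theorem, $\Phi$ is constant on the sphere.

Multiplying the weights by $c>0$ and differentiating in $c$, we find that $E\{1/(1+cZ_{\va})\}$ does not depend on $\va$. This Stieltjes transform determines the law of $Z_{\va}$, and hence $E\{e^{-Z_{\va}}\}$. As a function of the weights, the latter is the joint Laplace transform of the ratios $f(\n+t_j\va)/f(\n)$. The finite-dimensional laws of $\pi_{\n,\va}$ are therefore independent of $\va$. \hfill$\blacksquare$

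\subsection{Proof of Lemma \ref{l_pilot}}\label{a_pilot}
Consider the field $\mb{v}(\x)=\x\ln(1+\|\x\|^2)$. Its Jacobian is $\ln(1+\|\x\|^2)\mb{I}_m+2\x\x^T/(1+\|\x\|^2)$. With $r=\|\x\|^2$, the Laplacian of its divergence is
\begin{equation*}
2\,\frac{m(m-2)r^2+2(m^2-4)r+m(m+2)}{(1+r)^3}>0.
\end{equation*}
Let $\n$ be uniform on a centered sphere. By symmetry, $E\{\mb{v}(\va+\n)\}=\beta(\|\va\|)\va$ for $\va\in\R^m$. The divergence $D(\|\va\|)$ of this field is radial and strictly subharmonic, so $D'>0$ on $(0,\infty)$. Hence $\beta(\sigma)=\int_0^1u^{m-1}D(u\sigma)du$ also has a positive derivative. Comparing Jacobians gives, for $\x=\va+\n$ and $\va\ne\mb{0}$,
\begin{equation*}
E\{\x\x^T/(1+\|\x\|^2)\}=c_1\mb{I}_m+c_2\va\va^T,\qquad c_2=\beta'(\|\va\|)/(2\|\va\|)>0.
\end{equation*}

Apply this conditionally on $\s_0$ and $\|\n_0\|$, with $\va=\A\s_0$. By S2, $\mb{R}=E\{\hat{\mb{R}}\}$ has the form $c\mb{I}_m+\A\bs{\Xi}'\A^T$ with $\bs{\Xi}'$ positive definite. Its $p$ leading eigenvectors span the range of $\A$, with a positive eigenvalue gap.

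The ergodic theorem gives $\hat{\mb{R}}\to\mb{R}$. With probability tending to one, the matrix $\Pa\hat{\mb{R}}\Pa+\Pp\hat{\mb{R}}\Pp$ thus has leading projector $\Pa$ and a gap bounded away from zero. The remaining block $\Pp\hat{\mb{R}}\Pa$ is an average of bounded terms that are independent and centered given $\mathcal{Y}$, so it is $O_P(N^{-1/2})$. The Davis-Kahan inequality \cite{DK} gives $\hat{\Pa}-\Pa=O_P(N^{-1/2})$. By P, the map $\g\mapsto\Pa(\g)$ is an embedding, and the same rate holds for $\g^\star$.

Suppose that $\vc^T\mb{H}\vc=0$ for some $\vc\ne\mb{0}$. Let $\B=\vb\vc^T$ with $\mb{0}\ne\vb=\Pp\vb$. Then $\B\z_0=\mb{0}$, and Lemma \ref{l_stein} shows that the law of $\x_0$ is invariant under the rotations $\exp(\theta\W_{\B})$. These commute with $\mb{R}$ and so preserve the range of $\A$. This contradicts $\W_{\B}\A=\B$. Hence $\mb{H}$ is positive definite, and so is $\Ib$ by P. \hfill$\blacksquare$

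\subsection{Proof of Proposition \ref{p_lan}}\label{a_lan}
Put $\B=\Pp\sum_j\delta_j\A_j$, $S_t=\e_t^T\B\z_t$ and $\sigma^2=E\{S_0^2\}=\bs{\delta}^T\Ib\bs{\delta}$. For $u\in[0,1]$, let $\mb{O}_u=\mb{O}(\g_0+u\bs{\delta}/\sqrt N)$. Write $\mb{X}=(\x_1,\ldots,\x_N)$. Since the noise is spherical, $\mb{O}_u\mb{X}$ has the law $P^N_{\g_0+u\bs{\delta}/\sqrt N}$, whose density we call $p_u$. The skew-symmetric matrix $\mb{O}_u^T\partial_u\mb{O}_u$ equals $N^{-1/2}\W_{\B}+O(1/N)$, uniformly in $u$.

Fix $0<\epsilon<1$. Choose a vector $\mb{v}_t$ of finite linear combinations of dictionary functions such that $U_t=\e_t^T\B\mb{v}_t$ satisfies $\|U_0-S_0\|_2\le\epsilon$. Let $Y(\mb{X})=N^{-1/2}\sum_tU_t$, summed over the windows contained in the sample. By \eqref{cond},
\begin{equation}\label{approx}
\|Y(\mb{X})-\bs{\delta}^T\bs{\Delta}_N\|_2\le\epsilon+o(1),\qquad E\{U_0S_t\}=0\quad(t\ne0).
\end{equation}
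Each $U_t$ is smooth with compact support in its window. Taylor's formula, the ergodic theorem and Lemma \ref{l_stein} therefore give, in $L_1$ and uniformly in $u$,
\begin{equation}\label{drift}
Y(\mb{O}_u\mb{X})-Y(\mb{X})\to u\sum\nolimits_tE\{(\W_{\B}\x_t)^T\nabla_tU_0\}=uE\{U_0S_0\}.
\end{equation}
Moreover, $|E\{U_0S_0\}-\sigma^2|\le\epsilon\sigma$.

Let $\chi_0:\R\to[0,1]$ be smooth with compact support, and let $F$ be a compactly supported $C^1$ function of the sample with $|F|\le1$. Put $F_u=F\chi_0(Y)e^{-uY+u^2\sigma^2/2}$. Lemma \ref{l_stein}, applied at each time to $F_u(\mb{O}_u\,\cdot)$, gives
\begin{equation*}
\frac{d}{du}E\{F_u(\mb{O}_u\mb{X})\}=E\big\{F_u(\mb{O}_u\mb{X})\big[\bs{\delta}^T\bs{\Delta}_N+r_{N,u}-Y(\mb{O}_u\mb{X})+u\sigma^2\big]\big\}.
\end{equation*}
Here $r_{N,u}=\sum_t\varphi_t\n_t^T\W\A\s_t$, where $\W=O(1/N)$ is the remainder in $\mb{O}_u^T\partial_u\mb{O}_u$. Its terms are independent and centered given the sources and textures, so $\|r_{N,u}\|_2=O(N^{-1/2})$. By \eqref{approx} and \eqref{drift}, the bracket has $L_1$ norm at most $(1+\sigma)\epsilon+o(1)$.

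Integrating over $u$ and taking the supremum over $F$, we obtain
\begin{equation*}
\int\chi_0(Y)\,\big|p_1e^{-Y+\sigma^2/2}-p_0\big|\,d\mb{X}\le C\big(\epsilon+o(1)\big),
\end{equation*}
where $C$ depends only on $\chi_0$ and $\sigma$. Since $\|Y\|_2\le\sigma+1+o(1)$, we can first choose $\chi_0$, independently of $\epsilon$, so that $\chi_0(Y)=1$ with probability as close to one as desired. We then take $\epsilon$ small. Markov's inequality and \eqref{approx} give $\ln(p_1/p_0)=\bs{\delta}^T\bs{\Delta}_N-\sigma^2/2+o_P(1)$.

Finally, $\bs{\Delta}_N$ involves snapshots outside the sample. By \eqref{approx}, it differs by $o_P(1)$ from the statistic $E\{\bs{\Delta}_N|\mb{X}\}$, which may be used in its place. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Stein56} C. Stein, ``Efficient nonparametric testing and estimation,'' in \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol. 1, 1956, pp. 187--195.
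\bibitem{Bickel} P. J. Bickel, ``On adaptive estimation,'' \emph{Ann. Statist.}, vol. 10, pp. 647--671, 1982.
\bibitem{BKRW} P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner, \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins Univ. Press, 1993.
\bibitem{HP} M. Hallin and D. Paindaveine, ``Parametric and semiparametric inference for shape: the role of the scale functional,'' \emph{Statist. Decisions}, vol. 24, pp. 327--350, 2006.
\bibitem{Pain} D. Paindaveine, ``A canonical definition of shape,'' \emph{Statist. Probab. Lett.}, vol. 78, pp. 2240--2247, 2008.
\bibitem{FDO} S. Fortunati, J.-P. Delmas, and E. Ollila, ``Nuisance parameters and elliptically symmetric distributions: a geometric approach to parametric and semiparametric efficiency,'' \emph{IEEE Trans. Inf. Theory}, vol. 72, no. 9, 2026, arXiv:2506.23213.
\bibitem{BR} P. J. Bickel and Y. Ritov, ``Efficient estimation in the errors in variables model,'' \emph{Ann. Statist.}, vol. 15, pp. 513--540, 1987.
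\bibitem{vdV96} A. W. van der Vaart, ``Efficient maximum likelihood estimation in semiparametric mixture models,'' \emph{Ann. Statist.}, vol. 24, pp. 862--878, 1996.
\bibitem{SJ} N. Srebro and T. Jaakkola, ``Linear dependent dimensionality reduction,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2003, pp. 145--152.
\bibitem{SN} P. Stoica and A. Nehorai, ``Performance study of conditional and unconditional direction-of-arrival estimation,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 38, pp. 1783--1795, 1990.
\bibitem{DA} J.-P. Delmas and H. Abeida, ``Asymptotic frequency-domain FIM for multidimensional stationary and cyclostationary compound-Gaussian processes: application to DOA estimation,'' arXiv:2611.02848, 2026.
\bibitem{Newey} W. K. Newey, ``Adaptive estimation of regression models via moment restrictions,'' \emph{J. Econometrics}, vol. 38, pp. 301--339, 1988.
\bibitem{Cox} D. D. Cox, ``A penalty method for nonparametric estimation of the logarithmic derivative of a density function,'' \emph{Ann. Inst. Statist. Math.}, vol. 37, pp. 271--288, 1985.
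\bibitem{Hyv} A. Hyv\"arinen, ``Estimation of non-normalized statistical models by score matching,'' \emph{J. Mach. Learn. Res.}, vol. 6, pp. 695--709, 2005.
\bibitem{DUDE} T. Weissman, E. Ordentlich, G. Seroussi, S. Verd\'u, and M. J. Weinberger, ``Universal discrete denoising: known channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 5--28, 2005.
\bibitem{Stein81} C. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol. 9, pp. 1135--1151, 1981.
\bibitem{Lawton} W. Lawton, ``Uniqueness results for the phase-retrieval problem for radial functions,'' \emph{J. Opt. Soc. Amer.}, vol. 71, pp. 1519--1522, 1981.
\bibitem{Sard} A. Sard, ``The measure of the critical values of differentiable maps,'' \emph{Bull. Amer. Math. Soc.}, vol. 48, pp. 883--890, 1942.
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge Univ. Press, 1998.
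\bibitem{KLR} A. M. Kagan, Yu. V. Linnik, and C. R. Rao, \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{Bill} P. Billingsley, ``The Lindeberg-L\'evy theorem for martingales,'' \emph{Proc. Amer. Math. Soc.}, vol. 12, pp. 788--792, 1961.
\bibitem{VOK} S. Visuri, H. Oja, and V. Koivunen, ``Subspace-based direction-of-arrival estimation using nonparametric statistics,'' \emph{IEEE Trans. Signal Process.}, vol. 49, pp. 2060--2073, 2001.
\bibitem{LY} L. Le Cam and G. L. Yang, \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer, 2000.
\bibitem{Furst} H. Furstenberg, ``Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation,'' \emph{Math. Systems Theory}, vol. 1, pp. 1--49, 1967.
\bibitem{DK} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol. 7, pp. 1--46, 1970.
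\end{thebibliography}

\end{document}
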